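# A Short Proof of the Adjustment Criteria for Missing Data and Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data are often confounded, incomplete and selectively sampled at the same time. Saadati and Tian characterized the covariate sets for which adjustment among the complete cases returns the causal effect. In this paper we give a short proof of both directions of their theorem, with and without selection bias, for arbitrary sets of treatments and outcomes. For sufficiency, one substitution in the structural equations yields a model from which the formula can be read off. For necessity, we use models that only copy and compare coin flips, and in which a single term of the adjustment sum already exceeds the causal effect. The only external result used is the soundness of d-separation. The classical adjustment criterion is not assumed, and follows as a special case.

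## 1 Introduction

Estimating the effect of treatments $\mathbf X$ on outcomes $\mathbf Y$ from observational data requires a correction for *confounding bias*. The usual correction is to average over a set of covariates $\mathbf Z$:

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z)\,P(\mathbf z).\tag{1}$$

Shpitser, VanderWeele and Robins [13] determined the sets $\mathbf Z$ for which a causal graph guarantees this identity.

A second difficulty is *missing data*. If some patients in a drug study do not report their income, the analyst may evaluate Eq. (1) on the remaining records, and these need not represent the population. *Selection bias*, where entire units never enter the sample, raises the same concern. Saadati and Tian [11] gave a necessary and sufficient graphical criterion for this use of adjustment. Their Theorem 1 treats missing data, and their Theorem 6 adds selection bias.

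Their proof follows the work of Correa, Bareinboim and Tian on selection bias [1, 2]. For sufficiency it divides $\mathbf Z$ into six blocks, establishes separation statements among them, and brings the blocks into the formula one at a time by do-calculus. For necessity it examines eighteen graph configurations and refers to [2] for the basic counterexamples.

One could shorten the sufficiency argument by quoting [13], but this moves the work into the analysis of twin networks carried out there. We start from d-separation instead. Our contributions are the following:

- We prove sufficiency with two short graphical lemmas and one modified model. We need no partition of $\mathbf Z$, no do-calculus and no twin network.
- We prove necessity in three cases, two of which share a construction. The construction works on any offending path, however the descendants of its colliders overlap. The only estimate needed is $(1-p)^k\ge 1-kp$.
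- One argument covers missing data, selection bias and ordinary adjustment. It does not need the assumption that indicators have no children among the substantive variables.

## 2 Definitions and Related Work

Bold capitals denote sets of variables and lower-case letters denote values. The sets $\mathbf X,\mathbf Y,\mathbf Z$ are disjoint, and we call the members of $\mathbf X$ *treatments*. As in [11], formulas are written for discrete variables.

**Structural Causal Models.** In a structural causal model [8], each variable is a function of its parents in an acyclic graph $G$ and of exogenous disturbances. In a model *compatible* with $G$, a function may ignore some of its arguments. Replacing the treatments by constants $\mathbf x$ in the equations defines the potential outcome $\mathbf Y_{\mathbf x}$. Its distribution is $P(\mathbf y\mid do(\mathbf x))$, and it equals $\mathbf Y$ on the event $\mathbf X=\mathbf x$.

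**Paths and Separation.** When discussing paths, we draw each bidirected edge as an unobserved common parent. This does not change d-separation among the original nodes. Every node is its own ancestor and descendant, and $An(\mathbf C)$ is the set of ancestors of $\mathbf C$ in $G$. The graphs $G_{\overline{\mathbf X}}$ and $G_{\underline{\mathbf X}}$ lack the edges into and out of the treatments, respectively.

A path is *open* given $\mathbf C$ if its colliders are ancestors of $\mathbf C$ and its other nodes lie outside $\mathbf C$. Two sets are *d-separated* given $\mathbf C$, written with the symbol $\perp$, if no open path joins them. In particular, two disjoint sets are d-separated given $\emptyset$ exactly when they have no common ancestor. We use the *soundness of d-separation* [8, Sec. 1.2.3]: sets that are d-separated given $\mathbf C$ are conditionally independent given $\mathbf C$ in every compatible model.

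A path from $\mathbf X$ to $\mathbf Y$ is *proper* if its first node is its only treatment. It is *causal* if all its edges point toward its last node.

**Missing Data and M-graphs.** An m-graph [7] contains the substantive variables $\mathbf V$, a subset $\mathbf V_m$ of which may be missing. For each $V\in\mathbf V_m$ it also contains a binary indicator $R_V$, equal to 1 when $V$ is recorded. We write $\mathbf R_{\mathbf W}$ for the indicators of a set $\mathbf W\subseteq\mathbf V_m$.

**Earlier Proofs.** For Eq. (1), sufficiency is proved in [13] by converting open paths of a twin network into paths of $G$. The necessity argument there leaves the choice of distributions to the reader. Perković et al. [9, App. E] give detailed proofs with linear Gaussian counterexamples, which do not accommodate binary indicators. Zhao [15] discusses adjustment through an algebra of walks.

Reasoning about selected samples through potential outcomes is well established. Mathur and Shpitser [6] do so with single-world intervention graphs. Lin and Liu [5] apply the criterion of [13] to the covariates together with a missingness indicator, and obtain ignorability among complete cases.

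**Ideas Used Here.** Our graph $G'$ is the proper backdoor graph of van der Zander, Liśkiewicz and Textor [14]. Fixing a treatment along some of its outgoing edges is an edge intervention [12], related to the node splitting of [10]. A similar deletion of edges is used for linear models in [4]. Creating dependence by copying bits along an open path and comparing them at colliders goes back to Geiger and Pearl [3]. Viewing a mediator as a collider between the treatment and its own disturbance appears in Pearl [8, Sec. 11.3.1].

We add two devices to the copy-and-compare construction. A separate bit carries the results of the comparisons, so overlapping paths cause no trouble. The coins are strongly biased, so the bias survives the average over $\mathbf z$.

## 3 Adjustment under Missing Data

Fix an m-graph $G$ and disjoint sets $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$. Put $\mathbf W=\mathbf V_m\cap(\mathbf X\cup\mathbf Y\cup\mathbf Z)$ and $\mathbf T=\mathbf R_{\mathbf W}$. The event $\mathbf T=1$ says that a record is complete for the analysis.

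**Definition 1 (M-Adjustment Formula [11]).** We call $\mathbf Z$ an *m-adjustment set* for $(\mathbf X,\mathbf Y)$ if all models compatible with $G$ satisfy

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z,\mathbf T=1)\,P(\mathbf z\mid\mathbf T=1)\tag{2}$$

whenever the right-hand side is defined. The sum runs over the values $\mathbf z$ with $P(\mathbf z\mid\mathbf T=1)>0$.

Our counterexamples will be strictly positive, so restricting the definition to positive models gives the same theorem.

**Definition 2 (M-Adjustment Criterion [11]).** The criterion consists of four conditions:

- **(a)** In $G_{\overline{\mathbf X}}$, the non-treatment nodes of proper causal paths from $\mathbf X$ to $\mathbf Y$ have no descendants in $\mathbf Z$.
- **(b)** No proper non-causal path from $\mathbf X$ to $\mathbf Y$ is open in $G$ given $\mathbf Z\cup\mathbf T$.
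- **(c)** $(\mathbf Y\perp\mathbf T\mid\mathbf X)$ holds in $G_{\overline{\mathbf X}}$.
- **(d)** $(X\perp\mathbf Y)$ holds in $G_{\underline{\mathbf X}}$ for each $X\in\mathbf X\cap An(\mathbf T)$.

We have made two conventions explicit: (b) concerns proper paths, and (d) deletes the edges out of all treatments. They agree with the formal version of the criterion in [11, Def. 8 and Alg. 1], and they matter only when there are several treatments.

Both conventions are forced. In the graph $R_{X_1}\leftarrow X_1\leftarrow X_2\to Y$, Eq. (2) holds for $\mathbf X=\{X_1,X_2\}$ and $\mathbf Z=\emptyset$. Yet the non-proper path $X_1\leftarrow X_2\to Y$ is open, and it survives if only the edges out of $X_1$ are deleted. Dropping either convention makes the criterion stricter, so our sufficiency proof covers those readings too.

**Theorem 1 (M-Adjustment [11, Thm. 1]).** *The m-adjustment sets for $(\mathbf X,\mathbf Y)$ are exactly the sets $\mathbf Z$ that satisfy Conditions (a)–(d).*

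Appendix A contains the proof. It is organized around the set

$$\mathbf A=\{V:\ \text{some directed path from }V\text{ to }\mathbf Y\text{ contains no treatment}\}.$$

Paths of length zero count, so $\mathbf Y\subseteq\mathbf A$, and unobserved nodes may belong to $\mathbf A$. These are the nodes from which $\mathbf Y_{\mathbf x}$ is computed. Conditions (c) and (d) together say that none of them is an ancestor of $\mathbf T$.

As an example of the necessity argument, take $X\to Z\leftarrow L\to Y$ with an isolated indicator $R_Z$, so that $\{Z\}$ violates (b). Let $X$ and $L$ be independent bits, each equal to 1 with probability $1/4$. Let $Y=L$, and let $Z$ indicate whether $X=L$. Then $P(Y=1\mid do(X=1))=1/4$, while the term $z=1$ of Eq. (2) is already $5/8$.

## 4 Adjustment under both Selection Bias and Missing Data

Now let $G$ also contain a binary node $S$, equal to 1 for the units that are sampled.

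**Definition 3 (MS-Adjustment Formula and Criterion [11]).** *MS-adjustment sets* and the *ms-adjustment criterion* are given by Definitions 1 and 2 with $\mathbf T=\mathbf R_{\mathbf W}\cup\{S\}$.

**Theorem 2 (MS-Adjustment [11, Thm. 6]).** *The ms-adjustment sets for $(\mathbf X,\mathbf Y)$ are exactly the sets $\mathbf Z$ that satisfy the ms-adjustment criterion.*

This is also proved in Appendix A. The counterexamples there have binary indicators and at most four values for every other variable. Since an m-graph does not prescribe the ranges of the substantive variables, this is all that the theorems require. For readers who prefer to fix the ranges in advance, Appendix B proves the following supplement.

**Proposition 1 (Prescribed Ranges).** *Theorems 1 and 2 remain true if each variable in $\mathbf V$ has a prescribed finite range with at least two values.*

## 5 Conclusion

We have proved the m-adjustment and ms-adjustment theorems from the soundness of d-separation alone. When the criterion holds, the proper backdoor graph is a causal graph for $\mathbf Y_{\mathbf x}$ jointly with the actual treatments, covariates and indicators, and two separations in it give the formula. When the criterion fails, a few coin flips exhibit the bias. Taking $\mathbf T=\emptyset$ in the same proof gives both directions of the classical adjustment criterion.

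## Appendix A: Proofs for Theorems 1 and 2

Throughout, $\mathbf T$ may be any set of binary variables disjoint from $\mathbf X\cup\mathbf Y\cup\mathbf Z$. An equation such as $\mathbf Z=1$ holds trivially if the set is empty. The set $\mathbf A$ is as in Section 3. Every parent of a node in $\mathbf A$ lies in $\mathbf A\cup\mathbf X$.

Let $\mathbf F$ consist of the nodes of $\mathbf A$ that have a treatment as a parent. These are the second nodes of the proper causal paths. Let $G'$ be $G$ without the edges from $\mathbf X$ to $\mathbf F$. In both $G'$ and $G_{\underline{\mathbf X}}$, the set of ancestors of $\mathbf Y$ is $\mathbf A$.

**Lemma 1.** *Conditions (c) and (d) both hold if and only if $\mathbf A\cap An(\mathbf T)=\emptyset$.*

**Proof:** In $G_{\overline{\mathbf X}}$ the treatments have no parents. A path there is therefore open given $\mathbf X$ exactly when it contains no treatment and no collider. So (c) fails exactly when some directed path from $\mathbf A$ to $\mathbf T$ avoids $\mathbf X$.

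Condition (d) fails exactly when a node of $\mathbf A$ is an ancestor, in $G_{\underline{\mathbf X}}$, of a treatment in $An(\mathbf T)$. This happens exactly when some directed path of $G$ from $\mathbf A$ to $\mathbf T$ meets $\mathbf X$, as one sees by cutting the path at its first treatment. ∎

**Lemma 2.** *If Conditions (a)–(d) hold, then:*

- *(i) $(\mathbf Y\perp\mathbf T)$ holds in $G'$;*
- *(ii) $(\mathbf Y\perp\mathbf X\mid\mathbf Z,\mathbf T)$ holds in $G'$;*
- *(iii) no node of $\mathbf X\cup\mathbf Z\cup\mathbf T$ is a descendant of $\mathbf F$ in $G$.*

**Proof:** (i) A common ancestor in $G'$ would lie in $\mathbf A\cap An(\mathbf T)$, which is empty by Lemma 1.

(ii) Suppose a path from $\mathbf X$ to $\mathbf Y$ is open in $G'$ given $\mathbf Z\cup\mathbf T$. Its part from the last treatment onward is proper and open in $G$. That part is non-causal, because no treatment is an ancestor of $\mathbf Y$ in $G'$. This contradicts (b).

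(iii) By (a) and Lemma 1, a directed path that starts in $\mathbf F$ and avoids $\mathbf X$ also avoids $\mathbf Z\cup\mathbf T$. So if (iii) fails, a shortest directed path $q$ from $\mathbf F$ to $\mathbf X\cup\mathbf Z\cup\mathbf T$ ends at a treatment $X$. Its first node lies in $\mathbf A$, and hence has a directed path $r$ to some $Y\in\mathbf Y$ that avoids $\mathbf X$. The path $r$ avoids $\mathbf Z\cup\mathbf T$ as well.

Let $U$ be the last node of $q$ that lies on $r$. Following $q$ backward to $U$ and then $r$ forward gives a path

$$X\leftarrow\cdots\leftarrow U\to\cdots\to Y,$$

possibly with $U=Y$. It has no collider, no node in $\mathbf Z\cup\mathbf T$, and no edge out of a treatment. It is thus open in $G'$, contradicting (ii). ∎

**Lemma 3.** *Suppose a compatible model with finite ranges has these two properties:*

- *(P1) The event $\{\mathbf X=1,\mathbf Z=1,\mathbf T=1\}$ has positive probability and implies $\mathbf Y=1$.*
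- *(P2) $P(\mathbf Y=1\mid do(\mathbf X=1))<P(\mathbf Z=1\mid\mathbf T=1)$.*

*Then Eq. (2) fails in some strictly positive compatible model.*

**Proof:** The two properties give

$$P(\mathbf Y=1\mid do(\mathbf X=1))<P(\mathbf Y=1\mid\mathbf X=1,\mathbf Z=1,\mathbf T=1)\,P(\mathbf Z=1\mid\mathbf T=1).\tag{3}$$

Let each node, independently with probability $\delta$, ignore its equation and take a uniformly random value. The model stays compatible, and it is strictly positive for $\delta>0$. Both sides of (3) are continuous at $\delta=0$, because the conditioning events have positive probability there. Hence (3) persists for small $\delta>0$. Its right-hand side is one term of the sum in Eq. (2), and the other terms are nonnegative. ∎

**Theorem 2 (MS-Adjustment).** *Eq. (2) holds in every compatible model if and only if Conditions (a)–(d) hold.*

**Proof (if):** Fix a compatible model and a value $\mathbf x$. In the equations of the nodes in $\mathbf F$, replace the treatment arguments by the constants $\mathbf x$. Keep all other equations and all disturbances. The new model is compatible with $G'$, and we mark its variables with primes.

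The nodes of $\mathbf A$ now obey the same equations as under $do(\mathbf x)$, so $\mathbf Y'=\mathbf Y_{\mathbf x}$. Only descendants of $\mathbf F$ can have changed, so Lemma 2(iii) gives $(\mathbf X',\mathbf Z',\mathbf T')=(\mathbf X,\mathbf Z,\mathbf T)$. Apply the soundness of d-separation to the new model. By Lemma 2(i) and (ii), $\mathbf Y_{\mathbf x}$ is independent of $\mathbf T$, and is independent of $\mathbf X$ given $\mathbf Z,\mathbf T$. Therefore

$$
\begin{aligned}
P(\mathbf y\mid do(\mathbf x))
&=P(\mathbf Y_{\mathbf x}=\mathbf y\mid\mathbf T=1)\\
&=\sum_{\mathbf z}P(\mathbf Y_{\mathbf x}=\mathbf y\mid\mathbf z,\mathbf T=1)\,P(\mathbf z\mid\mathbf T=1)\\
&=\sum_{\mathbf z}P(\mathbf Y_{\mathbf x}=\mathbf y\mid\mathbf x,\mathbf z,\mathbf T=1)\,P(\mathbf z\mid\mathbf T=1).
\end{aligned}
$$

Since $\mathbf Y_{\mathbf x}=\mathbf Y$ on the event $\mathbf X=\mathbf x$, this is Eq. (2).

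**Proof (only if):** For each violation we build a model with properties (P1) and (P2), and Lemma 3 then applies.

Every node holds a bit called its *flag*. Unless stated otherwise, the flag is the product of the flags of the node's parents, the empty product being 1. Some flags will be multiplied by one further bit. In all cases a zero flag passes to every descendant. Under $do(\mathbf X=1)$ it still passes from any node of $\mathbf A$ to some outcome.

Some nodes outside $\mathbf Z\cup\mathbf T$ will hold a second bit, called a *signal*. We say that a node has value 1 if all its bits are 1.

**Case 1: (c) or (d) fails.** By Lemma 1 there is a node $U\in\mathbf A\cap An(\mathbf T)$. Multiply its flag by a fair coin, and use no signals. If the coin is 1, every node is 1. If it is 0, some member of $\mathbf T$ is 0. This gives (P1) and $P(\mathbf Z=1\mid\mathbf T=1)=1$. Since $U\in\mathbf A$, we have $P(\mathbf Y=1\mid do(\mathbf X=1))\le 1/2$, which gives (P2).

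**Case 2: (b) fails.** Let $\pi$ be a proper non-causal path from $X\in\mathbf X$ to $Y\in\mathbf Y$ that is open given $\mathbf Z\cup\mathbf T$. Removing its colliders leaves $k\ge1$ segments, all disjoint from $\mathbf Z\cup\mathbf T$. Each segment has a unique source node, and its edges point away from that node. Put $p=1/(k+2)$ and define the model as follows:

- The signal of each source is an independent coin, equal to 1 with probability $p$.
- Every other node of a segment copies the signal of its parent in the segment.
- The flag of each collider is multiplied by the indicator that its two neighbors on $\pi$ have equal signals.

If all $k$ coins agree, every flag is 1. Otherwise some collider has flag 0. Since $\pi$ is open, that collider has a descendant in $\mathbf Z\cup\mathbf T$, whose flag is then 0 as well. Hence

$$\{\mathbf Z=1,\mathbf T=1\}=\{\text{all coins agree}\}.$$

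The signal of $X$ equals one of the coins. So $\{\mathbf X=1,\mathbf Z=1,\mathbf T=1\}$ is the event that all coins are 1, on which every node is 1. This gives (P1). Moreover,

$$P(\mathbf Z=1\mid\mathbf T=1)\ \ge\ P(\text{all coins agree})\ \ge\ (1-p)^k\ \ge\ 1-kp\ =\ 2p.\tag{4}$$

The signal of $Y$ is copied from a coin along a directed part of $\pi$. This part does not contain $X$, because $\pi$ is non-causal. It contains no other treatment, because $\pi$ is proper. The intervention therefore leaves the signal of $Y$ equal to that coin, and $P(\mathbf Y=1\mid do(\mathbf X=1))\le p$. Together with (4), this gives (P2).

**Case 3: (a) fails.** Let $X\to F$ be the first edge of a proper causal path that witnesses the failure. Then $F\in\mathbf A\cap An(\mathbf Z)$. Draw an independent disturbance of $F$ as an extra parent $N$, so that the path $X\to F\leftarrow N$ is open given $\mathbf Z\cup\mathbf T$.

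Apply the construction of Case 2 to this path, with $k=2$. Property (P1) and inequality (4) follow exactly as before. Under $do(\mathbf X=1)$, the flag of $F$ is 0 whenever the coin at $N$ is 0. Since $F\in\mathbf A$, we again have $P(\mathbf Y=1\mid do(\mathbf X=1))\le p$, which gives (P2). ∎

**Theorem 1 (M-Adjustment).** *The same equivalence holds for $\mathbf T=\mathbf R_{\mathbf W}$.*

**Proof:** The argument above was given for an arbitrary set $\mathbf T$. ∎

## Appendix B: Proof of Proposition 1

**Proposition 1 (Prescribed Ranges).** *Theorems 1 and 2 remain true if each variable in $\mathbf V$ has a prescribed finite range with at least two values.*

**Proof:** Only necessity is at issue, and it suffices to make the counterexamples binary. Any further values can be read as 0 by the equations, and they receive positive probability in Lemma 3.

Case 1 is already binary. In Case 3, the nodes $X$ and $N$ are not descendants of $F$, so their flags are constantly 1 and can be discarded.

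It remains to treat the case where only (b) fails. Then Eq. (2) fails in some model. The sufficiency proof used (b) only to obtain Lemma 2(ii), so that separation must fail. Among the paths of $G'$ from $\mathbf X$ to $\mathbf Y$ that are open given $\mathbf Z\cup\mathbf T$, choose $\pi$ with the fewest colliders. As in Lemma 2(ii), we may take it to be proper and non-causal. For each collider, choose a shortest directed path in $G'$ to $\mathbf Z\cup\mathbf T$, and call it the collider's *tail*.

We claim that a tail meets $\pi$ only at its first node. Suppose the tail of a collider $K$ first returns to $\pi$ at a node $D$. Replace the part of $\pi$ between $K$ and $D$ by this part of the tail.

The new path is open. The tail nodes before $D$ lie outside $\mathbf Z\cup\mathbf T$. The node $D$ is an ancestor of $\mathbf Z\cup\mathbf T$, and if it is a non-collider now, it was one before.

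The new path also has fewer colliders. The node $K$ is no longer a collider, and only $D$ can have become one. In that event the discarded part began with an edge out of $D$. By acyclicity it was not directed from $D$ to $K$, so it contained a further collider, which is also lost. This contradicts the choice of $\pi$ and proves the claim.

Now carry out Case 2 with flags passed only along the edges of $\pi$ and of the tails. A zero flag at a collider still reaches $\mathbf Z\cup\mathbf T$, so (P1) and (P2) hold as before. By the claim, no zero flag reaches a node that holds a signal. The flags of those nodes can be discarded, which leaves every variable binary. ∎
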